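\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,booktabs,array,microtype}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\Width}{\mathsf{Width}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\CCV}{\mathsf{CCV}}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\Alg}{\mathsf A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
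\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Contextual Bandits with Adversarial Contexts\\
Reduce to Online Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that constrained contextual bandits with adversarial contexts reduce to online regression and to the allocation problem in which each round's mean rewards and costs are revealed before acting. The reduction takes an arbitrary deterministic allocation algorithm, integral or fractional, as a black box. It preserves every monotone Lipschitz worst-case guarantee of that algorithm up to an additive $O(\sqrt{KTU_T})$, where $K$ is the number of actions and $U_T$ is the cumulative squared error of the regression oracle. This loss is optimal, and the converse reduction also holds. In particular, competitive ratios against the best action sequence in hindsight carry over unchanged to bandit feedback for knapsacks, AdWords, load balancing and switching costs. The main tool is a system of intervals that may miss the true means, but whose total miss over all actions and total width on the played actions are both $O(\sqrt{KTU_T})$. No eluder dimension enters. For a finite class $\mathcal F$, we also construct such intervals deterministically, with no access to the decision rule. This gives a deterministic optimistic algorithm with regret $O(\sqrt{KT\log|\mathcal F|})$ under adversarial contexts.
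\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner in a constrained contextual bandit has two problems to solve \citep{badanidiyuru2014}. It must find out what its actions earn and consume. It must also decide when to spend its resources, without knowing which contexts will come. If the contexts are adversarial, the second problem alone rules out sublinear regret against the best policy that meets the budget over the whole horizon \citep{immorlica2022,slivkins2024}.

\citet{sarkar2026b} avoid this obstacle by asking the benchmark to be feasible at each observed context. They adapt the $\mathsf{SquareCB}$ algorithm of \citet{foster2020} and obtain $O(\sqrt{KTU_T})$ regret and $O(\sqrt{KTU_T}\log T)$ cumulative constraint violation ($\CCV$). Such a benchmark never saves on one context in order to spend on another. The theory of online algorithms does handle benchmarks that move resources over time, often with sharp competitive ratios. However, its algorithms read the rewards and costs of all actions before choosing one. We therefore ask: \emph{which guarantees that are attainable with known rewards and costs remain attainable with bandit feedback and a regression oracle?}

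We prove that all worst-case guarantees satisfying a monotone Lipschitz condition do, at an additive price of $O(\sqrt{KTU_T})$, and that this price is optimal.

The natural approach is to run the allocation algorithm on optimistic estimates. For general function classes, confidence intervals are too wide for this purpose, which is why $\mathsf{SquareCB}$ uses inverse gap weighting ($\mathsf{IGW}$) instead. But $\mathsf{IGW}$ needs a score for each action, and it overrides the action with the best score. A black box supplies no scores, and overriding it can break its invariants. We show that optimism works once the intervals are allowed to miss the truth by a small \emph{total} amount. Our learner never overrides the allocation algorithm. It explores only by choosing the input that the algorithm sees.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{An optimal black-box reduction} (Theorem~\ref{thm:main}). Each round uses one prediction and one update of each oracle, and $O(K\log T)$ calls to the allocation algorithm, which may be discontinuous and have arbitrary memory. We prove a converse and a matching lower bound.
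\item \emph{Benchmarks that move resources over time} (Section~\ref{sec:apps}). Competitive ratios against the best action sequence are preserved, including under hard budgets. For signed costs we obtain $\widetilde O(\sqrt{KTU_T})$ regret and $\CCV$ against benchmarks that are feasible only on average over an unknown context law. The law may change in every round, and no Slater condition is needed.
\item \emph{Optimal deterministic optimism} (Theorem~\ref{thm:det}). For a finite class, one deterministic sequence of intervals serves every decision rule. Playing the largest upper endpoint has regret $O(\sqrt{KT\log|\mathcal F|})$ under adversarial contexts.
\end{enumerate}

\subsection{Related Work}

\begin{table}[t]
\centering
\caption{\small Reductions for constrained contextual bandits. The first three rows list bounds that need no margin condition and show only the dependence on $T$.}
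\label{tab:related}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\linewidth}
>{\raggedright\arraybackslash}p{0.10\linewidth}
>{\raggedright\arraybackslash}p{0.15\linewidth}
>{\raggedright\arraybackslash}p{0.22\linewidth}
>{\raggedright\arraybackslash}p{0.21\linewidth}@{}}
\toprule
\textbf{Work}&\textbf{Contexts}&\textbf{Estimation}&\textbf{Benchmark}&\textbf{Guarantee}\\
\midrule
\citet{slivkins2024}&i.i.d.&Regression&Feasible on average&$\widetilde O(T^{3/4})$\\
\citet{guo2024}&i.i.d.&Regression&Feasible on average&$\widetilde O(T^{3/4})$\\
\citet{guo2025,benyahmed2026}&i.i.d.&Narrow, valid intervals&Feasible on average&$\widetilde O(\sqrt T)$\\
\citet{sarkar2026b}&Adversarial&Regression&Feasible at each context&$\widetilde O(\sqrt{KTU_T})$\\
\midrule
\textbf{Theorem~\ref{thm:main}}&Adversarial&Regression&Any regular criterion&Known-means guarantee $+\,O(\sqrt{KTU_T})$\\
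\textbf{Theorem~\ref{thm:pacing}}&Adversarial laws&Regression&Feasible on average under the current law&$\widetilde O(\sqrt{KTU_T})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Constrained contextual bandits.}
The regression-based algorithms of \citet{han2023}, \citet{slivkins2024}, \citet{guo2024} and \citet{sarkar2026a,sarkar2026b} each apply $\mathsf{IGW}$ to a particular penalized reward; see also \citet{pandit2026}. Among them, \citet{sarkar2026a} treat a total budget with non-negative costs and adversarial contexts, and \citet{slivkins2024} allow a bounded number of changes of the context law. \citet{guo2025} reach square-root rates without a margin when the law is known, and \citet{benyahmed2026} also considers an unknown law. These two papers assume confidence bounds that are valid in every round and have small total width. Such bounds need not exist even for small finite classes (Section~\ref{sec:intervals}). Table~\ref{tab:related} gives a comparison.

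\paragraph{Competitive analysis with learning.}
The closest predecessor in its goal is \citet{cheung2022}, who combine inventory balancing with online learning under adversarial arrivals and obtain a competitive ratio with an additive learning term. \citet{genalti2026} prove guarantees of this type for packet scheduling. Those analyses use the form of the allocation rule. Ours uses only its guarantee.

\paragraph{Optimism for general function classes.}
The usual analysis of optimism depends on the eluder dimension \citep{russo2013}. \citet{xu2020} remove this dependence for i.i.d.\ contexts by computing bonuses from a simulated sequence of actions. Lemma~\ref{lem:design} also uses simulation, together with the determinant potential from optimal design \citep{wynn1970}, which appears in contextual bandits in \citet{foster2020mis}. Theorem~\ref{thm:det} raises the weight of hypotheses that the intervals have missed. This idea comes from the deterministic algorithm of \citet{chase2024} for binary apple tasting, and it is related to the optimistic posterior of \citet{zhang2022}. To our knowledge, neither the black-box reduction nor a deterministic algorithm with this regret for general classes and adversarial contexts was known.

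\section{Problem Formulation}
\label{sec:model}

There are $T$ rounds, $K\ge2$ actions and $m\ge0$ costs. In round $t$, an adversary who has seen the history $\mathscr F_{t-1}$ presents a context $x_t\in\mathcal X$. The learner chooses, possibly at random, a \emph{decision} $q_t$ from a fixed set $\mathcal Q\subseteq\Delta_K$, and draws $a_t\sim q_t$. Integral problems correspond to the set $\mathcal Q$ of vertices. The learner then sees the reward $y_{t,0}\in[-1,1]$ and the costs $-y_{t,1},\dots,-y_{t,m}\in[-1,1]$ of that action. With these signs, larger values are better in every coordinate. The history $\mathscr F_t$ includes everything generated through round $t$, in particular $q_t$.

\begin{assumption}[Realizability]
\label{as:real}
There are fixed unknown functions $h_0=f^\star$ and $h_i=-g_i^\star$, $1\le i\le m$, such that $y_{t,i}$ has mean $h_i(x_t,a_t)$ given everything that precedes the observation. Each value $h_i(x,a)$ lies in a known closed interval $J_{i,a}\subseteq[-1,1]$.
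\end{assumption}

The \emph{table} of round $t$ is $\theta_t=(\theta_{t,i}(a))_{i,a}$, where $\theta_{t,i}(a)=h_i(x_t,a)$. It belongs to $\Theta=\prod_{i,a}J_{i,a}$. An \emph{instance} is a sequence $I=(\theta_1,\dots,\theta_T)\in\Theta^T$.

\subsection{The Allocation Problem with Known Means}

\begin{definition}[Planner]
A planner $\Alg$ is a sequence of measurable maps $\Alg_t:\Theta^t\to\mathcal Q$. We write $\Alg(I)$ for the sequence of decisions $\Alg_t(\theta_1,\dots,\theta_t)$, $t\le T$.
\end{definition}

Thus a planner is a deterministic online algorithm that sees the current table before it acts. We use it only by evaluating the maps $\Alg_t$.

\subsection{Performance Metrics}

A \emph{criterion} is a real function $\Psi(I,q)$ of an instance and a decision sequence, which we want to be small. A planner \emph{guarantees} $v$ if $\Psi(I,\Alg(I))\le v$ for all $I\in\Theta^T$. For two instances, put
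\begin{equation}
d(I,I')=\max_i\sum_{t=1}^T\max_a\big(\theta_{t,i}(a)-\theta'_{t,i}(a)\big)^+,
\qquad
d_q(I,I')=\max_i\sum_{t=1}^T\ip{q_t}{|\theta_{t,i}-\theta'_{t,i}|}.
\label{eq:dist}
\end{equation}
The first quantity is one-sided and involves all actions. The second is two-sided and involves only the decisions taken.

\begin{definition}[Regular criterion]
\label{def:regular}
For $L>0$, a criterion is $L$-regular if, for all $I,I',q$,
\[
\Psi(I,q)\le\Psi(I',q)+L\,d(I,I')+L\,d_q(I,I').
\]
\end{definition}

This condition combines Lipschitz continuity with monotonicity: improving an unused action cannot make the learner look better. The largest cumulative mean cost is $1$-regular, and so is the unconstrained regret $\sum_t(\max_a\theta_{t,0}(a)-\ip{q_t}{\theta_{t,0}})$. A maximum of $L$-regular criteria is $L$-regular, so several requirements can be imposed together.

For further examples, call $W$ a \emph{utility} if
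\begin{equation}
W(I,q)-W(I',q)\le\max_i\sum_t\ip{q_t}{(\theta_{t,i}-\theta'_{t,i})^+}
\qquad\text{for all }I,I',q,
\label{eq:utility}
\end{equation}
and $\OPT(I)=\sup_{\mu\in\mathcal Q^T}W(I,\mu)$ is finite. The dependence on $q$ is otherwise unrestricted. Eqn.~\eqref{eq:utility} gives
\begin{equation}
\OPT(I)\le\OPT(I')+d(I,I'),\qquad W(I',q)\le W(I,q)+d_q(I,I').
\label{eq:optlip}
\end{equation}
Hence $\alpha\OPT(I)-W(I,q)$ is $\max\{1,\alpha\}$-regular for each $\alpha\ge0$. For instance, total reward minus $\Lambda$ times the largest budget overrun is a utility after division by $1+\Lambda$.

\subsection{Online Regression Oracle}

After seeing $x_t$, the oracles output $\hat h_{t,i}\in[-1,1]^K$ for $0\le i\le m$. They are then updated with $(x_t,a_t,y_{t,i})$. Let $p_t$ be the law of $a_t$ given $\mathscr F_{t-1}$, the context and these predictions. As in \citet{sarkar2026b}, we assume a known $U_T$ such that, for any learner, with probability at least $1-\delta$,
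\begin{equation}
\sum_{t=1}^T\E_{a\sim p_t}\big(\hat h_{t,i}(a)-\theta_{t,i}(a)\big)^2\le U_T
\qquad\text{for all }0\le i\le m.
\label{eq:oracle}
\end{equation}
If each $h_i$ lies in a known class of size $n$, one can take $U_T=O(\log((m+2)n/\delta))$ \citep{foster2023}. We assume $U_T\ge\max\{1,\ln((m+2)/\delta)\}$, enlarging it if needed. We also assume $KU_T\le T$, the range in which $\sqrt{KTU_T}\le T$. Throughout,
\[
\Err=5\sqrt{KTU_T}.
\]

\begin{remark}[Large action sets]
\label{rem:linear}
The proofs of our upper bounds use $K$ only through the following property. The learner knows features $\phi(a)\in\mathbb R^K$ of norm at most one, which may depend on the round, and each prediction error has the form $a\mapsto\ip{\phi(a)}{v}$ with $\|v\|^2\le4K$. For $K$ actions, the features are the standard basis vectors. We write the proofs in terms of $\phi$, so they also cover arbitrarily large finite action sets with $K$-dimensional features.
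\end{remark}

\section{Preliminaries}
\label{sec:prelim}

We use two standard martingale bounds. Let $X_t\in[0,2]$ be adapted, with conditional means $\bar X_t$. Since $e^{x/2}\le1+x$ on $[0,2]$, we have $\E\exp(\sum_t(X_t/2-\bar X_t))\le1$. Therefore
\begin{equation}
\sum_tX_t\le2\sum_t\bar X_t+2U_T\qquad\text{with probability at least }1-e^{-U_T}.
\label{eq:mult}
\end{equation}
Next, by the maximal Azuma--Hoeffding inequality and $\sqrt{2TU_T}\le\Err$, with probability at least $1-\delta$,
\begin{equation}
\sum_{s\le t}y_{s,i}\ge\sum_{s\le t}\ip{q_s}{\theta_{s,i}}-\Err\qquad\text{for all }i\text{ and }t\le T.
\label{eq:azuma}
\end{equation}

\subsection{Intervals with Small Total Miss}
\label{sec:intervals}

Valid confidence intervals can be useless for a small class. Let $x_t=t$, and let action $2$ pay $0$ except in at most one unknown round, where it pays $1$. This class has $T+1$ members. Suppose that action $2$ is always played and that, for every member, the intervals cover the truth in all rounds with probability $1-\delta$. Under the zero function, each interval then contains both $0$ and $1$ with probability at least $1-2\delta$. The expected total width is linear in $T$.

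In this example, the interval $\{0\}$ is wrong only once. This suggests measuring the total distance by which the intervals miss. For centers $\hat h_{t,i}(a)$ and radii $b_{t,i}(a)\ge0$, define
\begin{equation}
\varepsilon_{t,i}=\max_a\big(|\theta_{t,i}(a)-\hat h_{t,i}(a)|-b_{t,i}(a)\big)^+,
\quad
\Miss_i=\sum_t\varepsilon_{t,i},
\quad
\Width_i=\sum_t\ip{q_t}{b_{t,i}}.
\label{eq:misswidth}
\end{equation}
The miss is measured on \emph{every} action, including actions that are never played.

\subsection{Generalization of $\mathsf{IGW}$ to Arbitrary Decision Rules}

Suppose that action $a$ is played with probability $p(a)$ and has prediction error $e(a)$. The AM--GM inequality gives
\[
|e(a)|\le\frac1{\gamma p(a)}+\frac\gamma4\,p(a)e(a)^2.
\]
The radii $b(a)=1/(\gamma p(a))$ thus have expected width $K/\gamma$, and the oracle controls their miss. The difficulty is that $p$ is itself the response of the decision rule to $b$. If the rule maximizes $\hat f(a)+b(a)$, the two are consistent when $\hat f(a)+1/(\gamma p(a))$ is constant in $a$, which is the $\mathsf{IGW}$ formula. A discontinuous rule may have no fixed point. Algorithm~\ref{alg:design} instead finds a \emph{distribution} over radii that is consistent on average.

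\begin{algorithm}[t]
\caption{Radii for an Arbitrary Decision Rule}
\label{alg:design}
\DontPrintSemicolon
\KwIn{A map $\mathsf D$ from vectors of radii to $\mathcal Q$, and $\gamma>0$.}
Set $\rho=1/(4KT)$, $\tau=\log_2(1+4T)$ and $V_1=\rho\,\Id$\;
\For{$j=1,2,\dots$}{
Set $b^j(a)=\min\{2,\ \phi(a)^\top V_j^{-1}\phi(a)/\gamma\}$ for every $a$, and query $q^j=\mathsf D(b^j)$\;
Set $\Sigma_j=\E_{a\sim q^j}\phi(a)\phi(a)^\top$, $\ r_j=\tr(V_j^{-1}\Sigma_j)$ and $\beta_j=1/(r_j+2K)$\;
Set $V_{j+1}=(1-\beta_j)V_j+\beta_j(\Sigma_j+\rho\,\Id)$\;
\lIf{$\beta_1+\dots+\beta_j\ge\tau$}{set $N=j$ and leave the loop}
}
\Return the pairs $(b^j,q^j)$ with probabilities $\nu_j=\beta_j/(\beta_1+\dots+\beta_N)$, $j\le N$\;
\end{algorithm}

\begin{lemma}
\label{lem:design}
For every map $\mathsf D$, Algorithm~\ref{alg:design} stops after $N\le5K\tau+1$ queries. Let $p=\sum_j\nu_jq^j$. For every function $e(a)=\ip{\phi(a)}{v}$ with values in $[-2,2]$ and $\|v\|^2\le4K$,
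\begin{equation}
\sum_j\nu_j\ip{q^j}{b^j}\le\frac{3K}\gamma,
\qquad
\sum_j\nu_j\max_a\big(|e(a)|-b^j(a)\big)^+\le\frac\gamma4\Big(\E_{a\sim p}\,e(a)^2+\frac1T\Big).
\label{eq:design}
\end{equation}
\end{lemma}

\begin{proof}
By induction, $V_j\succeq\rho\,\Id$ and $\tr V_j\le1+K\rho$. The AM--GM inequality for the eigenvalues gives $\log_2(\det V_j/\det V_1)\le K\log_2(1+1/(K\rho))=K\tau$. On the other hand, $V_{j+1}\succeq(1-\beta_j)(V_j+\beta_j\Sigma_j)$, and $\det(\Id+M)\ge1+\tr M$ for $M\succeq0$. Hence
\[
\log_2\frac{\det V_{j+1}}{\det V_j}\ge K\log_2(1-\beta_j)+\log_2(1+\beta_jr_j)\ge\beta_j(r_j-2K).
\]
The last step uses $\log_2(1-z)\ge-2z$ on $[0,\frac12]$ and $\log_2(1+z)\ge z$ on $[0,1]$. Summing over the first $n$ iterations, we get
\begin{equation}
\sum_{j\le n}\beta_jr_j\le K\tau+2K\sum_{j\le n}\beta_j.
\label{eq:potential}
\end{equation}
It follows that $n=\sum_{j\le n}\beta_j(r_j+2K)\le K\tau+4K\sum_{j\le n}\beta_j$. If the loop continues after iteration $n$, this is less than $5K\tau$, which bounds $N$. At termination $\sum_j\beta_j\ge\tau$, so \eqref{eq:potential} yields $\sum_j\nu_jr_j\le3K$. Since $\ip{q^j}{b^j}\le r_j/\gamma$, the first inequality follows.

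For the second, the updates telescope to $\sum_j\beta_j(\Sigma_j+\rho\,\Id-V_j)=V_{N+1}-V_1\succeq0$. Therefore
\begin{equation}
\sum_j\nu_j\,v^\top V_jv\le\E_{a\sim p}\,e(a)^2+\rho\|v\|^2\le\E_{a\sim p}\,e(a)^2+\frac1T.
\label{eq:avgV}
\end{equation}
By the Cauchy--Schwarz and AM--GM inequalities, $|e(a)|\le\phi(a)^\top V_j^{-1}\phi(a)/\gamma+\frac\gamma4v^\top V_jv$. As $|e(a)|\le2$, this gives $(|e(a)|-b^j(a))^+\le\frac\gamma4v^\top V_jv$ for all $a$. Averaging over $j$ and applying \eqref{eq:avgV} completes the proof.
\end{proof}

\section{Algorithm Design and Analysis}
\label{sec:analysis}

The learner runs the planner on a surrogate instance $\tilde I$, which it builds one table at a time. We will show that $\tilde I$ is almost as good as the true instance for every action sequence, and almost equal to it on the sequence that is played.

\paragraph{Comparison with \citet{sarkar2026b}.}
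Their penalty multiplies the prediction error, so their exploration rate must follow the virtual queue, and the two are analyzed together. Here the exploration parameter is constant, and the estimation analysis is completed without reference to any penalty or benchmark.

\subsection{Construction of the Surrogate Instance}

Given the predictions of round $t$ and a vector of radii $b$, define the optimistic table $\tilde\theta_t[b]\in\Theta$ by
\begin{equation}
\tilde\theta_{t,i}[b](a)=\text{the point of }J_{i,a}\text{ nearest to }\hat h_{t,i}(a)+b(a).
\label{eq:surrogate}
\end{equation}
Algorithm~\ref{alg:main} tries several such tables on the planner, commits to one of them, and follows the planner's decision for that table.

\begin{algorithm}[t]
\caption{Constrained Contextual Bandits from a Planner and Regression Oracles}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Planner $\Alg$, regression oracles, and $\gamma=2\sqrt{KT/U_T}$.}
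\For{$t=1,\dots,T$}{
Receive $x_t$ and the predictions $\hat h_{t,0},\dots,\hat h_{t,m}$\;
Run Algorithm~\ref{alg:design} on the rule $\mathsf D(b)=\Alg_t(\tilde\theta_1,\dots,\tilde\theta_{t-1},\tilde\theta_t[b])$\;
Draw $j\sim\nu$, and set $\tilde\theta_t=\tilde\theta_t[b^j]$, $q_t=q^j$, and $b_{t,i}=b^j$ for all $i$\;
Play $a_t\sim q_t$ and pass the observations to the oracles\;
}
\end{algorithm}

\paragraph{Computation.}
A round makes $O(K\log T)$ one-step calls to the planner, each from the state saved at the end of the previous round. With $K$ actions, all matrices in Algorithm~\ref{alg:design} are diagonal, and each call needs $O((m+1)K)$ further arithmetic operations.

\subsection{Analysis: The Simulation Inequalities}

\begin{proposition}[Simulation Inequalities]
\label{prop:sim}
Run Algorithm~\ref{alg:main} with any planner against any adaptive adversary. Let $I$ be the true instance and $\tilde I=(\tilde\theta_1,\dots,\tilde\theta_T)$. Then $q=\Alg(\tilde I)$ always. With probability at least $1-2\delta$, we have $\Miss_i\le\Err$ and $\Width_i\le\Err$ for all $i$, and consequently
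\begin{equation}
d(I,\tilde I)\le\Err,\qquad d_q(I,\tilde I)\le3\Err.
\label{eq:sim}
\end{equation}
\end{proposition}

\begin{proof}
The identity $q=\Alg(\tilde I)$ holds by construction. Condition on $\mathscr F_{t-1}$, $x_t$ and the predictions. The errors $\theta_{t,i}-\hat h_{t,i}$ are then fixed, and $a_t$ has law $p_t=\sum_j\nu_jq^j$. By Lemma~\ref{lem:design}, the conditional means of $\ip{q_t}{b_{t,i}}$ sum to at most $3KT/\gamma$. On the event \eqref{eq:oracle}, the conditional means of $\varepsilon_{t,i}$ sum to at most $\gamma(U_T+1)/4\le\gamma U_T/2$.

All these variables lie in $[0,2]$, and the width does not depend on $i$. We apply \eqref{eq:mult} to the $m+2$ sequences, with total failure probability at most $(m+2)e^{-U_T}\le\delta$. This gives
\[
\Miss_i\le\gamma U_T+2U_T\le\Err,\qquad\Width_i\le6KT/\gamma+2U_T\le\Err,
\]
where we used $U_T\le\sqrt{KTU_T}$. By \eqref{eq:misswidth}, the difference $\hat h_{t,i}(a)+b_{t,i}(a)-\theta_{t,i}(a)$ lies between $-\varepsilon_{t,i}$ and $2b_{t,i}(a)+\varepsilon_{t,i}$. The projection in \eqref{eq:surrogate} moves the upper endpoint toward $\theta_{t,i}(a)\in J_{i,a}$ without passing it. Thus
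\begin{equation}
-\varepsilon_{t,i}\le\tilde\theta_{t,i}(a)-\theta_{t,i}(a)\le2b_{t,i}(a)+\varepsilon_{t,i}.
\label{eq:sandwich}
\end{equation}
Summing over $t$ gives $d(I,\tilde I)\le\max_i\Miss_i$ and $d_q(I,\tilde I)\le\max_i(2\Width_i+\Miss_i)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Let $\Psi$ be an $L$-regular criterion.
\begin{enumerate}
\item[(a)] \textup{(Reduction.)} Suppose that a planner guarantees $v$. Under Assumption~\ref{as:real} and \eqref{eq:oracle}, against every adaptive adversary, Algorithm~\ref{alg:main} satisfies with probability at least $1-2\delta$
\[
\Psi(I,q)\le v+20L\sqrt{KTU_T}.
\]
\item[(b)] \textup{(Converse.)} Let $\mathcal Q$ be countable, for example the vertices or the rational points of $\Delta_K$. Suppose that, in every realizable environment and against every adaptive adversary, a learner with exact predictions achieves $\Psi(I,q)\le v$ with positive probability. Then for each $\zeta>0$ some planner guarantees $v+\zeta$.
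\item[(c)] \textup{(Optimality.)} Let $m=0$, let $\mathcal Q$ be the vertices, and let $\Psi$ be the unconstrained regret, which is $1$-regular and for which a planner guarantees $0$. Suppose $4\max\{1,\ln(1/\delta)\}\le U_T\le T/K$. There are a finite class and an oracle satisfying \eqref{eq:oracle} such that every learner, for some member of the class, has $\Psi(I,q)\ge\sqrt{KTU_T}/128$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) determine the best guarantee under bandit feedback, for every regular criterion, to within $O(L\sqrt{KTU_T})$. Since $q=\Alg(\tilde I)$, any restriction on decision sequences that the planner always obeys is also obeyed by the learner. When $\mathcal Q=\Delta_K$ and $\Psi$ is convex in $q$, part (a) also covers randomized algorithms with a guarantee in expectation on each fixed instance. Indeed, by Jensen's inequality their mean decisions form a planner with the same guarantee.

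\begin{proof}
(a) By regularity and Proposition~\ref{prop:sim}, $\Psi(I,q)\le\Psi(\tilde I,\Alg(\tilde I))+4L\Err\le v+4L\Err$.

(b) This is the standard argument for removing randomness against an adaptive adversary \citep{bendavid1994}. Take $\mathcal X=\Theta$, with each context equal to its own table, and let
\[
\mathcal V=\sup_{\theta_1}\inf_{q_1}\cdots\sup_{\theta_T}\inf_{q_T}\Psi(I,q).
\]
If $\mathcal V>v$, the adversary can choose each $\theta_t$ as a function of $q_1,\dots,q_{t-1}$ so that the value of the remaining game stays above $v$. This strategy is measurable because $\mathcal Q$ is countable, and it forces $\Psi>v$ on every play. This contradicts the hypothesis, so $\mathcal V\le v$. The minimizing player therefore has a strategy that keeps the value of the remaining game below $v+\zeta/2$. Apply this strategy after rounding each table to a finite grid in $\Theta$, with error at most $\zeta/(4LT)$ per entry. The result is measurable, and by regularity it guarantees $v+\zeta$.

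(c) Let $u=\lfloor U_T/4\rfloor$ and $T_0=\lfloor T/u\rfloor$. Then $u\ge U_T/8$, $T_0\ge T/(2u)$ and $T_0\ge4K$. Take $x_t=t$, and form $u$ consecutive epochs of $T_0$ rounds. In each epoch, mark $G=2\lceil\sqrt{T_0/K}\rceil$ disjoint blocks of $n=\lfloor T_0/G\rfloor$ rounds. Action $K$ always pays $1/2$. In each epoch, one hidden pair of a block and an action $a<K$ pays $1$. All other rewards are $0$, and there is no noise. An epoch has $S=G(K-1)$ candidate pairs. The number $S$ is even, and
\[
n\ge\sqrt{KT_0}/8,\qquad S/2\ge\sqrt{KT_0}/2.
\]

The oracle predicts $1/2$ for action $K$, predicts $1$ for a pair already seen to pay $1$, and predicts $0$ otherwise. Its squared errors $X_t\in\{0,1\}$ on the played actions sum to at most $u$. Their conditional means satisfy $\E\exp(\sum_t(\bar X_t/2-X_t))\le1$, because $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\sum_t\bar X_t\le2u+2\ln(1/\delta)\le U_T$ with probability at least $1-\delta$, which is \eqref{eq:oracle}.

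Draw the hidden pairs independently and uniformly. Fix an epoch, and condition on the learner's random seed and the earlier hidden pairs. Order the candidate pairs by the time at which the learner would first try them if they all paid $0$, with untried pairs last. The actual run agrees with this hypothetical run until the hidden pair is tried. With probability $1/2$, the hidden pair is in the second half of the order. In that case either it is never tried, which costs at least $n/2$, or $S/2$ worthless pairs are tried first, which costs at least $S/4$. So the epoch has regret at least $\sqrt{KT_0}/16$.

The number of such epochs is binomial with parameters $u$ and $1/2$, and regret is non-negative in every round. With probability at least $1/2$, the total regret is therefore at least $u\sqrt{KT_0}/32\ge\sqrt{KTU_T}/128$. The same holds for some fixed choice of the hidden pairs.
\end{proof}

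\section{Applications}
\label{sec:apps}

\subsection{Competitive Ratios against the Best Action Sequence}

\begin{corollary}
\label{cor:ratio}
Let $W$ be a utility, and suppose that $W(I,\Alg(I))\ge\alpha\OPT(I)-c$ for every instance, where $\alpha\ge0$. With probability at least $1-2\delta$, Algorithm~\ref{alg:main} achieves
\[
W(I,q)\ge\alpha\OPT(I)-c-(\alpha+3)\Err.
\]
\end{corollary}

\begin{proof}
Apply the hypothesis to $\tilde I$, and use \eqref{eq:optlip} and \eqref{eq:sim}.
\end{proof}

We give three examples with a single coordinate, whose index we omit. In each, the means are an unknown function of an adversarial context, and the benchmark knows all the means and all the contexts. For a minimization problem, $W$ is the negative cost and $\alpha\ge1$.

\begin{itemize}
\item \emph{AdWords.} Here $\theta_t(a)\in[0,1]$ is the expected payment of advertiser $a$, who has budget $B_a$, and $W=\sum_a\min\{B_a,\sum_tq_t(a)\theta_t(a)\}$. A deterministic fractional algorithm is $(1-1/e)$-competitive, and this ratio is optimal \citep{mehta2007,devanur2012}. The learner obtains $W\ge(1-1/e)\OPT-4\Err$.
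\item \emph{Load balancing.} Here $-\theta_t(a)\in[0,1]$ is the mean time of job $t$ on machine $a$, and $-W$ is the largest machine load. A deterministic algorithm is $O(\log K)$-competitive \citep{aspnes1997}. The learner's largest load is at most $O(\log K)$ times the sum of the optimal load and $\Err$.
\item \emph{Switching costs.} Here $-W$ is the total mean loss, with losses in $[0,1]$, plus the distance traveled in a known metric on the actions. A deterministic algorithm is $(2K-1)$-competitive up to an additive constant $c$ that depends on the metric \citep{borodin1992}. The learner has the same ratio, with additive term $c+(2K+2)\Err$.
\end{itemize}
In the first two examples, using realized outcomes changes $W$ by at most $\sqrt{KT}$ in expected absolute value. Indeed, the martingale $\sum_t(\mathbf 1\{a_t=a\}y_t-q_t(a)\theta_t(a))$ has second moment at most $\E\sum_tq_t(a)$, and we can sum over $a$ by Cauchy--Schwarz.

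\subsection{Hard Budgets}

Proposition~\ref{prop:sim} can also be applied directly to a benchmark defined by exact feasibility. Let rewards and costs lie in $[0,1]$, and let one action be known to have zero reward and zero costs. Write $\OPT_B(I)$ for the largest mean reward of a sequence in $\Delta_K^T$ whose total mean cost is at most $B$ for each resource.

\begin{corollary}
\label{cor:knapsack}
Let $B'=B-4\Err>0$. Suppose that, on every instance, a planner keeps each total mean cost at most $B'$ and earns at least $\alpha\OPT_{B'}-c$, where $0\le\alpha\le1$. With probability at least $1-3\delta$, no realized total cost of Algorithm~\ref{alg:main} ever exceeds $B$, and its realized reward is at least
\[
\alpha\OPT_B(I)-c-5\Err\big(1+\OPT_B(I)/B\big).
\]
\end{corollary}

\begin{proof}
Assume \eqref{eq:azuma} and \eqref{eq:sim}. Realized totals are worse than surrogate totals by at most $4\Err$, which proves the claim about costs. On $\tilde I$, an optimal sequence for $I$ has costs at most $B+\Err$ and reward at least $\OPT_B(I)-\Err$. Mix it with the null action, giving it weight $B'/(B+\Err)\ge1-5\Err/B$. This shows that $\OPT_{B'}(\tilde I)\ge(1-5\Err/B)\OPT_B(I)-\Err$. Now apply the planner's guarantee to $\tilde I$ and subtract $4\Err$.
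\end{proof}

\subsection{Signed Costs without a Margin}

Let $m\ge1$. Call an adapted sequence $\mu_t\in\Delta_K$ \emph{feasible on average} if
\begin{equation}
\E\big[\ip{g_i^\star(x_t)}{\mu_t}\,\big|\,\mathscr F_{t-1}\big]\le0\qquad\text{for all }t\le T\text{ and }1\le i\le m.
\label{eq:avgfeas}
\end{equation}
The benchmark of \citet{sarkar2026b}, which plays the best feasible distribution at each context, satisfies \eqref{eq:avgfeas}. So does the usual benchmark for i.i.d.\ contexts. More generally, the adversary may draw $x_t$ from a hidden law that depends on the history, and $\mu_t$ may follow the best policy that is feasible under this law. This is the pacing benchmark of \citet{slivkins2024}, with no limit on the number of changes. Define
\[
\Regret_t=\sum_{s\le t}\big(\ip{f^\star(x_s)}{\mu_s}-y_{s,0}\big),\qquad\CCV_{t,i}=-\sum_{s\le t}y_{s,i}.
\]

Let $R=\Err+\sqrt{T\ln(m(T+1)/\delta)}$. We may assume $R\le T$, since otherwise any learner has regret at most $2R$ and violation at most $R$. Put $\eta=1/(6R)$ and $\sigma=R/T$. The following planner receives rewards $\tilde f_t=\tilde\theta_{t,0}$ and costs $\tilde g_{t,i}=-\tilde\theta_{t,i}$. It keeps
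\begin{equation}
S_{t,i}=\sum_{s\le t}\big(\ip{\tilde g_{s,i}}{q_s}-\sigma\big),\qquad
M_{t,i}=\max_{0\le s\le t}S_{s,i},\qquad
\lambda_{t+1,i}=\frac{e^{\eta(S_{t,i}-M_{t,i}/2)}}{12m},
\label{eq:prices}
\end{equation}
and plays the first action that maximizes $\tilde f_t(a)-\sum_i\lambda_{t,i}\tilde g_{t,i}(a)$. The exponential potential follows \citet{sinha2024}. The drift $\sigma$ has a role similar to the dual regularizer that \citet{yu2026} use to remove Slater's condition in online convex optimization. Subtracting half the running maximum leaves a reserve proportional to the highest price so far, and this reserve pays for the misses of the intervals.

\begin{theorem}
\label{thm:pacing}
Fix a sequence that is feasible on average, and run Algorithm~\ref{alg:main} with the planner \eqref{eq:prices}. With probability at least $1-4\delta$, for all $t\le T$ and $1\le i\le m$,
\[
\Regret_t\le6R,\qquad\CCV_{t,i}\le5R+12R\ln(18mT/R).
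\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:azuma} and \eqref{eq:sim}. Fix a resource and omit its index. Let $\Lambda_t=\lambda_1e^{\eta M_t/2}$, so that $\lambda_s\le\Lambda_t$ for $s\le t$. Let $u_t=S_t-S_{t-1}\in[-2,1]$. We claim that
\[
\lambda_{t+1}+\Lambda_t\le\lambda_te^{\eta u_t}+\Lambda_{t-1}.
\]
If $M_t=M_{t-1}$, this is an equality. Otherwise $M_t=S_t$, the left side is $2\Lambda_t$, and the two terms on the right have product $\Lambda_t^2$, so the claim follows from AM--GM. Now $e^{\eta u_t}\le1+\eta u_t+4\eta^2$, and $4\eta\le\sigma/2$ because $R^2\ge25T$. Hence $\lambda_{t+1}+\Lambda_t$ exceeds $\lambda_t+\Lambda_{t-1}$ by at most $\eta\lambda_t(\ip{\tilde g_t}{q_t}-\sigma/2)$. Telescoping from $\lambda_1+\Lambda_0=1/(6m)$ gives
\begin{equation}
\sum_{s\le t}\lambda_s\ip{\tilde g_s}{q_s}\ge6R\Lambda_t-\frac Rm+\frac\sigma2\sum_{s\le t}\lambda_s.
\label{eq:learnercost}
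\end{equation}

Next let $c_s=\ip{g^\star(x_s)}{\mu_s}\in[-1,1]$. For $k\in\{0,\dots,T\}$, the weight $w_s=\min\{1,\lambda_s/(\lambda_1e^k)\}$ is $\mathscr F_{s-1}$-measurable. By \eqref{eq:avgfeas} and Hoeffding's lemma, $\exp(\sum_{s\le t}(\sigma w_sc_s-\sigma^2w_s/2))$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta$, for all resources, all $k$ and all $t$,
\[
\sum_{s\le t}w_sc_s\le\frac\sigma2\sum_{s\le t}w_s+\frac{\ln(m(T+1)/\delta)}\sigma\le\frac\sigma2\sum_{s\le t}w_s+R.
\]
Take $k=\lceil\ln(\Lambda_t/\lambda_1)\rceil\le T$, for which no weight up to round $t$ is truncated, and multiply by $\lambda_1e^k\le e\Lambda_t$. Since $d(I,\tilde I)\le R$, replacing the true costs by the surrogate costs adds at most $R\Lambda_t$. Thus
\begin{equation}
\sum_{s\le t}\lambda_s\ip{\tilde g_s}{\mu_s}\le4R\Lambda_t+\frac\sigma2\sum_{s\le t}\lambda_s.
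\label{eq:benchcost}
\end{equation}

The planner's choice satisfies $\ip{\tilde f_s}{\mu_s-q_s}\le\sum_i\lambda_{s,i}\ip{\tilde g_{s,i}}{\mu_s-q_s}$. Summing over $s$ and using \eqref{eq:learnercost} and \eqref{eq:benchcost}, we obtain
\[
\sum_{s\le t}\ip{\tilde f_s}{\mu_s-q_s}+2R\sum_i\Lambda_{t,i}\le R.
\]
The first sum is thus at most $R$, and \eqref{eq:azuma} and \eqref{eq:sim} give $\Regret_t\le R+5\Err\le6R$. The first sum is also at least $-2T$. Hence $\Lambda_{t,i}\le3T/(2R)$, that is, $M_{t,i}\le12R\ln(18mT/R)$. Finally, $\CCV_{t,i}\le M_{t,i}+\sigma T+4\Err\le M_{t,i}+5R$.
\end{proof}

\section{Deterministic Intervals for Every Decision Rule}
\label{sec:det}

Algorithm~\ref{alg:main} queries the decision rule. With only \eqref{eq:oracle} to rely on, some access to the rule is necessary. To see this, let every prediction be $0$, and let action $1$ have mean $0$. At each new context, toss a hidden fair coin. On heads, action $2$ has mean $0$ and is played. On tails, it has mean $1$ and action $1$ is played. The oracle makes no error on the played actions. Yet an interval with center $c$ and radius $b$ for action $2$ contributes at least $\frac12\max\{b,|c|\}+\frac12(|1-c|-b)^+\ge\frac14$ in expectation to $\Miss+\Width$.

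If the function class itself is available, neither queries nor randomization are needed. We treat one coordinate, with mean function $h^\star$ and observations $y_t$. Let $\mathcal H$ be a known finite set of $[-1,1]$-valued functions, one of which is within $1/T$ of $h^\star$ in the supremum norm. Put
\[
\ell=2+\ln(|\mathcal H|/\delta),\qquad\kappa=\tfrac12\sqrt{\ell/(KT)}.
\]
We assume $\ell\le KT$, since otherwise the interval $[-1,1]$ already satisfies the theorem below. Let $P_1$ be uniform on $\mathcal H$. In round $t$, output
\begin{equation}
\hat h_t(a)=\E_{h\sim P_t}h(x_t,a),\qquad b_t(a)=\frac{\operatorname{Var}_{h\sim P_t}h(x_t,a)}{12\kappa}.
\label{eq:detint}
\end{equation}
For any function $h$, let $\varepsilon_t(h)=\max_a(|h(x_t,a)-\hat h_t(a)|-b_t(a))^+$. After observing $a_t$ and $y_t$, set
\begin{equation}
P_{t+1}(h)\propto P_t(h)\exp\!\Big(\kappa\,\varepsilon_t(h)-\tfrac14\big(h(x_t,a_t)-y_t\big)^2\Big).
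\label{eq:detupdate}
\end{equation}
The radius is proportional to the variance, and a hypothesis gains weight whenever the intervals miss it.

\begin{theorem}
\label{thm:det}
Let the contexts and the decisions $q_t$ be chosen in any adaptive way, even with knowledge of $h^\star$ and, for $q_t$, of the current intervals. With probability at least $1-\delta$, the intervals \eqref{eq:detint} satisfy
\[
\Miss+\Width\le5\sqrt{KT\ell}.
\]
\end{theorem}

\begin{proof}
Write $h(x_t,a)-\hat h_t(a)=\ip{\phi(a)}{v_h}$ and $C=\E_{P_t}v_hv_h^\top$, so that the variance in \eqref{eq:detint} is $\phi(a)^\top C\phi(a)$. As $P_t$ has full support, each $v_h$ is in the range of $C$. With $C^+$ the pseudoinverse, Cauchy--Schwarz and AM--GM give $|\ip{\phi(a)}{v_h}|\le b_t(a)+3\kappa\,v_h^\top C^+v_h$ for every $a$. Hence
\begin{equation}
\E_{P_t}\varepsilon_t(h)\le3\kappa\tr(C^+C)\le3\kappa K.
\label{eq:postmiss}
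\end{equation}

Define the excess loss $D_t(h)=(h(x_t,a_t)-y_t)^2-(h^\star(x_t,a_t)-y_t)^2$ and the potential
\[
Z_t=\sum_{h\in\mathcal H}\exp\sum_{s<t}\big(\kappa\,\varepsilon_s(h)-D_s(h)/4\big).
\]
Then $Z_1=|\mathcal H|$ and $Z_{t+1}/Z_t=\E_{P_t}\exp(\kappa\varepsilon_t(h)-D_t(h)/4)$. Let $\Delta_h(a)=h(x_t,a)-h^\star(x_t,a)$ and $\xi=y_t-h^\star(x_t,a_t)$, so that $D_t(h)=\Delta_h(a_t)^2-2\Delta_h(a_t)\xi$. The noise $\xi$ is conditionally centered and lies in an interval of length $2$. By Hoeffding's lemma, the mean of $e^{-D_t(h)/4}$ over $y_t$ is at most $e^{-\Delta_h(a_t)^2/8}$.

For $z\in[0,1]$ and $w\in[0,\frac12]$, we have $e^{z-w}\le e^{-w}+e^z-1\le1-\frac34w+2z$. We apply this with $z=\kappa\varepsilon_t(h)$ and $w=\Delta_h(a_t)^2/8$. Since a second moment is at least the variance, $\frac3{32}\E_{P_t}\Delta_h(a)^2\ge\kappa b_t(a)$. Averaging over $h\sim P_t$ and $a_t\sim q_t$ and using \eqref{eq:postmiss}, we find
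\[
\E\big[Z_{t+1}/Z_t\,\big|\,\mathscr F_{t-1},x_t,q_t\big]\le1+6\kappa^2K-\kappa\ip{q_t}{b_t}\le\exp\big(6\kappa^2K-\kappa\ip{q_t}{b_t}\big).
\]
Therefore $\E[Z_{T+1}\exp(\kappa\Width-6\kappa^2KT)]\le|\mathcal H|$. By Markov's inequality, with probability at least $1-\delta$,
\[
\ln Z_{T+1}+\kappa\Width\le\ln(|\mathcal H|/\delta)+6\kappa^2KT.
\]
Let $h^\circ\in\mathcal H$ be within $1/T$ of $h^\star$. Then $\sum_t\varepsilon_t(h^\circ)\ge\Miss-1$ and $D_t(h^\circ)\le4/T$. Keeping only this term of $Z_{T+1}$ gives $\ln Z_{T+1}\ge\kappa\Miss-2$. We conclude that $\Miss+\Width\le\ell/\kappa+6\kappa KT=5\sqrt{KT\ell}$.
\end{proof}

For a large action set, the same proof works whenever the functions $h(x,\cdot)$, $h\in\mathcal H$, span a space of dimension at most $K$ at each context. We may also run one copy for each coordinate, with $\delta/(m+1)$ in place of $\delta$, and give the projected upper endpoints to a planner. By \eqref{eq:sandwich}, the inequalities \eqref{eq:sim} and Theorem~\ref{thm:main}(a) then hold with $\ell$ in place of $U_T$, using one call to the planner per round. The simplest planner gives a result for ordinary contextual bandits.

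\begin{corollary}
\label{cor:ucb}
Let $f^\star$ belong to a finite class $\mathcal F$, and take $\mathcal H=\mathcal F$. Under adaptive adversarial contexts, the deterministic rule $a_t\in\arg\max_a(\hat h_t(a)+b_t(a))$ satisfies, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\Big(\max_af^\star(x_t,a)-f^\star(x_t,a_t)\Big)\le10\sqrt{KT\big(2+\ln(|\mathcal F|/\delta)\big)}.
\]
\end{corollary}

\begin{proof}
For every $a$, we have $f^\star(x_t,a)\le\hat h_t(a_t)+b_t(a_t)+\varepsilon_t(f^\star)\le f^\star(x_t,a_t)+2b_t(a_t)+2\varepsilon_t(f^\star)$. Sum over $t$ and apply Theorem~\ref{thm:det}.
\end{proof}

This is the rate of $\mathsf{SquareCB}$. It is within a factor $O(\sqrt{\log K})$ of the worst-case lower bound $\Omega(\sqrt{KT\log|\mathcal F|/\log K})$ of \citet{agarwal2012}, which holds for randomized algorithms and i.i.d.\ contexts. Unlike Algorithm~\ref{alg:main}, the update \eqref{eq:detupdate} takes time linear in the size of the class.

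\section{Conclusion}

For regular criteria, a constrained contextual bandit with adversarial contexts has the same best guarantee as the allocation problem with known means, up to an additive $O(\sqrt{KTU_T})$ that cannot be improved in general. The reduction rests on intervals with small total miss, which can replace confidence intervals whenever online regression is possible. The black-box statement concerns guarantees that hold on every instance in a product set of tables. A guarantee that relies on a distribution over instances needs a separate robustness argument, such as the one in Theorem~\ref{thm:pacing}. We leave open a general reduction for such guarantees, and for randomized algorithms with non-convex criteria against an oblivious adversary.

\end{document}
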